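# Reference measures and universal strong consistency of kernel estimators for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu$ be a locally finite measure on $R^d$ that is doubling at almost every point. We estimate the stationary and transition densities of a Markov chain with respect to $\nu$, using a monotone kernel of bounded support and windows that decrease at a polynomial pace. We give a necessary and sufficient condition on $\nu$ and the windows for strong consistency at almost every point, for every positive Harris chain. For a strongly separated self-similar $\nu$ and windows $n^{-\beta}$, the transition estimate has this property if and only if $2\beta D<1$, where $D$ is the Assouad dimension of $\nu$. For other measures there need not be a critical exponent: the exponents in $(0,\log_23)$ for which the stationary estimate fails can form any prescribed nonempty compact set.

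**Keywords:** kernel estimates; transition density; Harris recurrence; Assouad dimension.

**Mathematical subject classification:** 62G07, 62M05, 28A80.

## 1 Introduction

Kernel estimation of a Markov transition density goes back to Roussas (1969). Dorea (2002) treated chains on $E\subset R^d$ with transition kernel $P(x,dy)=t(x,y)\nu(dy)$, where the reference measure $\nu$ may be continuous, discrete or singular. Given weights $W(h,x,\cdot)$ and windows $h=h_n$, put

$$p_n(x)=\frac1n\sum_{i=1}^nW(h,x,X_i),\qquad q_n(x,y)=\frac1n\sum_{i=1}^nW(h,x,X_i)W(h,y,X_{i+1}).\tag{1}$$

The stationary density $p$ is estimated by $p_n$, and $t$ by $t_n=q_n/p_n$, with $0/0=0$. Let $\gamma_h(x)=\nu\{y:|y-x|\le h\}$. For uniformly ergodic chains, Dorea's condition for strong consistency at a continuity point is

$$\sum_{n\ge1}\exp\{-\alpha n\gamma_{h_n}^2(x)\gamma_{h_n}^2(y)\}<\infty,\qquad\forall\,\alpha>0.\tag{2}$$

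Weaker forms of recurrence have also been studied. Yakowitz (1989) proved consistency results without mixing assumptions, Athreya and Atuncar (1998) applied regeneration to Harris chains, and Azaïs, Delyon and Portier (2018) obtained uniform bounds under moment conditions on return times. Campos and Dorea (2005) studied $p_n$ on general state spaces. On the negative side, Györfi and Lugosi (1992) showed that kernel density estimates can fail for ergodic processes.

In this note we ask: *for which reference measures and windows is positive Harris recurrence alone enough for strong consistency almost everywhere?* No continuity, mixing rate or additional moment is assumed.

Under Condition 1 below, Theorem 1 gives the exact answer and Theorem 2 gives two simple tests. The answer behaves quite differently from (2). For strongly separated self-similar measures, (2) is governed by the Hausdorff dimension, whereas our condition is governed by the Assouad dimension (Corollary 1). Also, (2) is preserved when the windows are widened, and our condition is not. For one measure on the Cantor set, $p_n$ is consistent for all positive Harris chains with every window $n^{-\beta}$, $0<\beta<\log_23$, except $n^{-1/5}$ (Theorem 3).

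The closest earlier work known to us concerns independent data. Jamison, Orey and Pruitt (1965) characterized, by a counting function, the weighted averages that obey the strong law under a first moment. Kozek, Leslie and Schuster (1998) studied the pointwise strong law for kernel regression with an integrable response. There each observation is a random point mass. Here it is replaced by a random measure, the occupation measure of a regeneration cycle.

## 2 Preliminaries and Main Results

Let $\nu$ be a nonzero locally finite Borel measure on $R^d$ with support $E$. The following condition is in force throughout.

**Condition 1.** (a) For $\nu$-almost every $x$,

$$\limsup_{h\to0}\gamma_{2h}(x)/\gamma_h(x)<\infty.\tag{3}$$

(b) The sequence $h_n>0$ is nonincreasing, and

$$0<\liminf h_{2n}/h_n\le\limsup h_{2n}/h_n<1.$$

(c) The weights are

$$W(h,x,y)=\frac{K(|x-y|/h)}{\int K(|x-u|/h)\,\nu(du)},$$

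where $K:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $K(\rho)>0$ for some $\rho>0$.

**Remark 1.** Part (a) holds for Lebesgue measure, discrete measures, strongly separated self-similar measures, and finite sums of these. Part (b) holds for $h_n=n^{-\beta}$, $\beta>0$. Part (c) covers the uniform, triangular and Epanechnikov kernels. We make no claim about measures that violate (a).

**Definition 1.** Consider all positive Harris recurrent chains on $E$ that have a transition density with respect to $\nu$, with any initial law. We call $p_n$ *universally consistent* if, for each such chain,

$$P(p_n(x)\to p(x))=1\quad\text{for }\nu\text{-almost every }x.$$

We call $t_n$ universally consistent if, for each such chain,

$$P(t_n(x,y)\to t(x,y))=1\quad\text{for }\nu^2\text{-almost every }(x,y)\text{ with }p(x)>0.$$

Let $k\in\{1,2\}$. On $E^2$ we use the maximum of the two Euclidean distances. Let $B(z,r)$ be the closed ball in $E^k$, and put $\Gamma_n(z)=\nu^k(B(z,h_n))$. Thus $\Gamma_n(x)=\gamma_{h_n}(x)$ and $\Gamma_n(x,y)=\gamma_{h_n}(x)\gamma_{h_n}(y)$. For a finite measure $\mu$ on $E^k$, of total mass $|\mu|$, define

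$$N_\mu(z)=\#\{n\ge1:\ \mu(B(z,h_n))\ge n\Gamma_n(z)\}.$$

**Definition 2.** We say that *property* $(P_k)$ holds if:

(a) $n\Gamma_n(z)\to\infty$ for $\nu^k$-almost every $z$;

(b) almost all of $E^k$ is covered by countably many Borel sets $G$, each having a constant $C_G$ such that

$$\int_GN_\mu\,d\nu^k\le C_G|\mu|\quad\text{for every finite measure }\mu\text{ on }E^k.$$

**Remark 2.** Think of $\mu$ as one excursion of the chain. Then $N_\mu(z)$ counts the sample sizes at which this excursion alone would contribute at least $1$ to the uniform-kernel estimate at $z$. Part (b) is a spatial analogue of the counting condition of Jamison, Orey and Pruitt (1965).

We use two standard results.

**Lemma 1 (Federer (1969), 2.8.18 and 2.9.9).** *If $g$ is locally $\nu^k$-integrable, then for almost every $z$,*

$$\int_{B(z,r)}|g-g(z)|\,d\nu^k=o\big(\nu^k(B(z,r))\big),\qquad r\to0.$$

**Lemma 2 (Sigman (1990); Asmussen (2003), Section VII.3).** *Consider a positive Harris chain on a Borel subset of a Euclidean space, with invariant probability $\pi$. On an extended probability space, its path splits into an almost surely finite initial segment and nonempty, identically distributed, one-dependent cycles. Their occupation measures $\mu_1,\mu_2,\dots$ satisfy $\tau:=\mathbb E|\mu_1|<\infty$ and $\mathbb E\mu_1=\tau\pi$.*

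**Theorem 1.** *Assume Condition 1. Then $p_n$ is universally consistent if and only if $(P_1)$ holds, and $t_n$ is universally consistent if and only if $(P_2)$ holds.*

**Theorem 2.** *Assume Condition 1.*

*(a) Property $(P_k)$ holds if, for almost every $z$,*

$$\sum_{i=1}^n\Gamma_i(z)=O(n\Gamma_n(z)).\tag{4}$$

*(b) If $(P_k)$ holds then, for almost every $z$,*

$$\sup_{T>0}\#\{j\ge0:\ T\le2^j\Gamma_{2^j}(z)<2T\}<\infty.\tag{5}$$

**Remark 3.** For Lebesgue measure, (4) shows that $t_n$ is universally consistent when $h_n=n^{-\beta}$ and $0<\beta<1/(2d)$. Condition (2) would require $\beta<1/(4d)$. By (5), universal consistency fails when $nh_n^{2d}\sim(\log n)^a$, however large $a$ is.

Now let $\nu=\sum_iw_i\,\nu\circ S_i^{-1}$ be a self-similar probability measure. Here the $S_i$ are finitely many similarities, at least two, with ratios $a_i\in(0,1)$, and the weights $w_i>0$ sum to one. *Strong separation* means that the sets $S_i(E)$ are disjoint. In that case

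$$D=\max_i\frac{\log w_i}{\log a_i}$$

is the Assouad, or upper regularity, dimension of $\nu$ (Fraser and Howroyd (2020)). Anttila (2023) showed that this extremal exponent is also visible at almost every point, and a similar phenomenon underlies the next result.

**Corollary 1.** *Let $\nu$ be self-similar and strongly separated, let $h_n=n^{-\beta}$ with $\beta>0$, and assume Condition 1(c). Then $p_n$ is universally consistent if and only if $\beta D<1$, and $t_n$ is universally consistent if and only if $2\beta D<1$.*

**Remark 4.** Take the middle-third Cantor set with weights $1/27$ and $26/27$. The local dimension of $\nu$ is about $0.144$ almost everywhere, so (2) holds almost everywhere for all $\beta<1.7$. But $D=3$, so $t_n$ is universally consistent only for $\beta<1/6$.

**Theorem 3.** *Let $\Lambda$ be a nonempty compact subset of $(0,\log_23)$. There is a doubling probability measure $\nu$ on the middle-third Cantor set with the following properties, for $h_n=n^{-\beta}$ and any kernel as in Condition 1(c).*

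*(a) For $0<\beta<\log_23$, $p_n$ is universally consistent if and only if $\beta\notin\Lambda$.*

*(b) If $\Lambda=\{1/5\}$, then $t_n$ is universally consistent for $0<\beta<1/10$ and for $1/4\le\beta\le3/4$, but not for $\beta=1/10$.*

## 3 Proof of the Results

For $j\ge0$ put

$$r_j=h_{2^j},\qquad B_j(z)=B(z,r_j),\qquad g_j(z)=\nu^k(B_j(z)),\qquad M_j(z)=2^jg_j(z),$$

$$\tilde N_\mu(z)=\sum_{j\ge0}2^j\,1\{\mu(B_j(z))\ge M_j(z)\}.$$

We discard the null set of points having a coordinate that violates (3). At every remaining $z$, and for each fixed $a>0$, Condition 1 gives

$$g_{j+1}(z)\asymp g_j(z)\asymp\nu^k(B(z,ar_j)),\tag{6}$$

with constants independent of $j$.

Call a Borel set $G$ *good* if $\int_G\tilde N_\mu\,d\nu^k\le C|\mu|$ for some $C$ and all $\mu$. On the set where $g_j\le\kappa g_{j+1}$ for all $j$, comparison over dyadic blocks of $n$ gives $N_\mu\le\tilde N_{\kappa\mu}$ and $\tilde N_\mu\le2N_{\kappa\mu}$. Hence $(P_k)$ says that $M_j\to\infty$ almost everywhere and that countably many good sets cover almost all of $E^k$.

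For $k=1$ write $Y_i=X_i$, $f=p$ and $f_n=p_n$. For $k=2$ write $Y_i=(X_i,X_{i+1})$, $f(x,y)=p(x)t(x,y)$ and $f_n=q_n$. In both cases $\{Y_i\}$ is a positive Harris chain with stationary density $f$.

**Proof of Theorem 1.** Steps (i)–(iii) prove sufficiency, and steps (iv)–(viii) prove necessity.

**(i)** We first show that $(P_2)$ implies $(P_1)$. For part (a) this is clear, since $\gamma_{h_n}(y)$ is bounded in $n$.

Let $G\subset E^2$ be good and bounded. Let $V$ be a bounded Borel set containing $B(y,h_1)$ for all $(x,y)\in G$. For a finite measure $\mu$ on $E$ we have $\tilde N_{\mu\times\nu|_V}(x,y)=\tilde N_\mu(x)$ on $G$. So, writing $G_x$ for the section of $G$ at $x$, the set $\{x:\nu(G_x)>1/l\}$ is good for each integer $l\ge1$. Countably many such sets cover almost all of $E$.

For sufficiency it now remains to prove that $(P_k)$ implies $f_n(z)\to f(z)$ almost surely, for almost every $z$.

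**(ii)** Assume $(P_k)$ and let $G$ be good. Apply its defining inequality to $\mu/u$, multiply by $2u$, and integrate over $0<u<1$. This gives

$$\int_G\sum_j2^j\min\{1,\mu(B_j)/M_j\}^2\,d\nu^k\le2C|\mu|.$$

Let $\mu_i$ be the cycle measures of $\{Y_i\}$, and put $\xi_j=\mu_1(B_j(z))/M_j(z)$. Taking expectations, we obtain, for almost every $z$,

$$\sum_jv_j<\infty,\qquad v_j:=2^j\,\mathbb E\min\{1,\xi_j\}^2.\tag{7}$$

For an integer $T$, let $f^{(T)}$ be the density of the measure $\mathbb E[\mu_1(\cdot);|\mu_1|>T]$. These densities decrease to zero almost everywhere. Since $\xi_j>1$ implies $|\mu_1|>M_j$, and $M_j\to\infty$, Lemma 1 gives

$$\limsup_j2^j\,\mathbb E[\xi_j;\xi_j>1]\le f^{(T)}(z)$$

for almost every $z$ and all $T$. Therefore, for almost every $z$,

$$2^j\,\mathbb E[\xi_j;\xi_j>1]\to0.\tag{8}$$

**(iii)** Fix $z$ at which $M_j\to\infty$ and at which (6), (7), (8) and Lemma 1 for $f$ hold. Let $\epsilon>0$. For all large $j$ and every measurable $\varphi$ with $0\le\varphi\le1_{B_j}$, we claim that

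$$P\Big(\max_{l\le2^{j+1}}\Big|\sum_{i\le l}\mu_i(\varphi)-l\,\mathbb E\mu_1(\varphi)\Big|>\epsilon M_j\Big)\le(2+32\epsilon^{-2})v_j.\tag{9}$$

Indeed, replace $\mu_i(\varphi)$ by zero whenever $\mu_i(B_j)>M_j$. The probability that some term changes is at most $2v_j$. By (8), the centering changes by at most $\epsilon M_j/2$ for large $j$. Kolmogorov's inequality, applied separately to even and odd indices at level $\epsilon M_j/4$, proves (9).

Write $z_l,u_l$ for coordinates, and put $\varphi_n(u)=\prod_{l=1}^kK(|z_l-u_l|/h_n)$. For $2^j\le n<2^{j+1}$, these functions are nonincreasing in $n$ and bounded by $1_{B_j}$. Moreover $\mathbb E\mu_1(\varphi_n)\le C(z)g_j$.

Split this range of $n$ into at most $1+C(z)/\epsilon$ intervals, on each of which $\mathbb E\mu_1(\varphi_n)$ varies by at most $\epsilon g_j$. Apply (9) at both ends of each interval. If the deviations at the ends are at most $\epsilon M_j$, then by monotonicity those in between are at most $3\epsilon M_j$. By (7) and the Borel–Cantelli lemma, almost surely,

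$$\max_{2^j\le n<2^{j+1}}\ \max_{l\le2^{j+1}}\Big|\sum_{i\le l}\mu_i(\varphi_n)-l\tau\int\varphi_nf\,d\nu^k\Big|=o(M_j).\tag{10}$$

Let $l_n\le n$ be the number of cycles begun by time $n$, so that $l_n/n\to1/\tau$ almost surely. Let $T_0$ be the length of the initial segment. Then

$$\sum_{i<l_n}\mu_i(\varphi_n)\le\sum_{i\le n}\varphi_n(Y_i)\le T_0+\sum_{i\le l_n}\mu_i(\varphi_n).$$

Since $T_0=o(M_j)$, (10) yields

$$\frac1n\sum_{i\le n}\varphi_n(Y_i)=\int\varphi_nf\,d\nu^k+o(g_j)=f(z)\int\varphi_n\,d\nu^k+o(g_j).$$

Finally, $\int\varphi_n\,d\nu^k\ge K(\rho)^k\nu^k(B(z,\rho r_{j+1}))\ge c(z)g_j$ by (6). Dividing by this integral gives $f_n(z)\to f(z)$.

**(iv)** Suppose that part (a) of $(P_k)$ fails. Let the $X_i$ be independent, with a bounded positive density $p$. On a set of $z$ of positive measure, $e_j=P(Y_1\in B_j(z))$ is $O(2^{-j})$ along a subsequence.

Let $u_l$ be the probability that $Y_1,\dots,Y_l$ all avoid $B_j(z)$. By one-dependence, $u_l\ge u_{l-1}-e_ju_{l-2}$. When $e_j\le1/4$, induction gives $u_l\ge(1-2e_j)u_{l-1}$. So $P(f_{2^j}(z)=0)$ stays bounded away from zero along the subsequence. Since $p>0$ and $t(x,y)=p(y)$, universal consistency fails for $p_n$ if $k=1$, and for $t_n$ if $k=2$.

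**(v)** Suppose now that part (a) of $(P_k)$ holds and part (b) fails. If $k=2$, assume for the moment that $(P_1)$ holds.

Take a countable union of good sets that has maximal mass for a finite measure equivalent to $\nu^k$. Its complement has positive measure and contains no good set of positive measure.

Almost every point of this complement has no atom of $\nu$ among its coordinates. Indeed, if $x$ is an atom then $\{x\}$ is good, because $M_j(x)\ge2^j\nu\{x\}$. If also $G\subset E$ is good, then $\{x\}\times G$ is good, because

$$\tilde N_\mu(x,y)\le\tilde N_{\mu'/\nu\{x\}}(y),$$

where $\mu'$ is the second marginal of $\mu$. The same holds for $G\times\{x\}$.

Let $E_c$ be the support of the nonatomic part of $\nu$, and fix $o\in E_c$ with $\nu\{o\}=0$. By Egorov's theorem and inner regularity, the complement contains a compact set $A\subset(E_c\setminus\{o\})^k$ of positive measure on which $M_j\to\infty$ uniformly and

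$$M_*:=\inf\{M_j(z):z\in A,\ j\ge0\}>0.$$

We next use a separation argument of the kind found in Yan (1980). Given $\delta>0$, let $\mathcal C$ consist of the functions in $L^1(A,\nu^k)$ that are bounded above by a finite sum

$$\sum_\alpha\theta_\alpha\tilde N_{\sigma_\alpha},\qquad\theta_\alpha\ge0,\quad\sum_\alpha\theta_\alpha|\sigma_\alpha|\le\delta,$$

where the $\sigma_\alpha$ are finite measures on $E^k$. This convex set is dense in $L^1(A,\nu^k)$. Otherwise some nonzero $\psi\in L^\infty(A)$ would satisfy $\sup_{\varphi\in\mathcal C}\int\varphi\psi\,d\nu^k<\infty$. Since $\mathcal C$ contains all nonpositive integrable functions, $\psi\ge0$. Since it contains $\min\{T,\delta\tilde N_\mu/|\mu|\}$ for all $T$ and all $\mu\neq0$, every set $\{\psi>\epsilon\}$ would be good. This contradicts the choice of $A$.

Fix $\eta>0$ such that

$$\eta\sum_{s\ge1}4^{-s}(M_*^{-1}+3s)\le1/2.\tag{11}$$

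By density, for each integer $s\ge1$ there is a finite family $(\theta_\alpha,\sigma_\alpha)_{\alpha\in I_s}$ with

$$\sum_{I_s}\theta_\alpha|\sigma_\alpha|\le\eta4^{-s},\qquad\nu^k\Big\{z\in A:\sum_{I_s}\theta_\alpha\tilde N_{\sigma_\alpha}(z)<2s+2\Big\}\le2^{-s}.$$

Take the index sets $I_s$ disjoint. Delete the indices with $|\sigma_\alpha|<M_*$, for which $\tilde N_{\sigma_\alpha}=0$ on $A$. Then $\sum_{I_s}\theta_\alpha\le\eta4^{-s}/M_*\le2^{-s}$.

Let $J_\alpha(z)$ be the largest $j$ with $\sigma_\alpha(B_j(z))\ge M_j(z)$, or $-\infty$ if there is none. On $A$ it is bounded above by an integer $J_\alpha^*\ge0$, and $\tilde N_{\sigma_\alpha}\le2^{J_\alpha+1}$. The indices with $J_\alpha<s$ contribute at most $1$ to $\sum_{I_s}\theta_\alpha2^{J_\alpha}$. Thus, for almost every $z\in A$ and all large $s$,

$$\sum_{\alpha\in I_s:\,J_\alpha(z)\ge s}\theta_\alpha2^{J_\alpha(z)}\ge s.\tag{12}$$

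**(vi)** We construct a chain whose excursions imitate the measures $s\sigma_\alpha$. For each $\alpha$, choose a Borel map $\Phi_\alpha$ from $E^k$ to a finite subset of $A$ that moves each point $u$ by at most $\operatorname{dist}(u,A)+r_{J^*_\alpha}$.

A random word with letters in $E_c$ is drawn as follows. With probability $1-\sum_\alpha\theta_\alpha\ge1/2$ it is empty. With probability $\theta_\alpha$, where $\alpha\in I_s$, it has type $\alpha$. In that case, take the points $u_1,\dots,u_T$ of a Poisson process of intensity $s\sigma_\alpha$ and form

$$o,\ \Phi_\alpha(u_1),\ o,\ \Phi_\alpha(u_2),\ o,\ \dots,\ \Phi_\alpha(u_T),\ o.$$

Each $\Phi_\alpha(u_i)$ is written as $k$ consecutive letters, and the type is regarded as part of the word. There are countably many words. By (11), the mean length is at most $1/2$.

To each position of each word assign a Borel *cell* of positive $\nu$-measure. For type $\alpha$, the cell is to lie within $r_{J^*_\alpha}$ of its letter. The cells of the letter $o$ are also to stay at a fixed positive distance from all coordinates of points of $A$.

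The cells can be chosen disjoint and of arbitrarily small total measure. To see this, enumerate the positions and use the nonatomic part of $\nu$ to choose sets whose measures decrease by a factor of at least $4$ at each step. Then remove from each set all the later ones. Let $F$ be the complement in $E$ of all the cells. We arrange that $\nu^k(A\cap F^k)>0$. Let $\nu_0$ be a probability on $F$ with a bounded positive density.

From any point of $F$, the chain draws a word and visits its cells in order. In each cell its position is drawn from the normalized restriction of $\nu$. It then jumps to $F$ with law $\nu_0$, and it does so at once if the word is empty.

Since the cells are disjoint, the current state determines the word and the position in it. So this is a Markov chain with a transition density. It reaches $F$ from every state, its transition law is constant on $F$, and the mean return time to $F$ is at most $3/2$. Hence it is positive Harris recurrent. Also $p>0$ on $F$ and $t>0$ on $F^2$. We start it with any initial law.

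**(vii)** Fix $z\in A$ satisfying (6) and (12). By Condition 1(b), there is an integer $b\ge1$ with $4r_j\le\rho r_{j-b}$ for all large $j$.

Say that the $i$th word drawn is an *$s$-hit* if it has a type $\alpha\in I_s$ such that, with $J=J_\alpha(z)$,

- $J\ge s$ and $i\le2^{J-b-2}$;
- its Poisson process has at least $sM_J(z)/2$ points in $B_J(z)$.

This Poisson count has mean at least $sM_J(z)\ge sM_*$. By Chebyshev's inequality, the second requirement has conditional probability at least $1/2$ once $sM_*\ge8$. The words are independent, and by (12) their hit probabilities sum to at least $2^{-b-3}s$ for large $s$. So the probability of no $s$-hit is at most $\exp\{-2^{-b-3}s\}$. Almost surely there is an $s$-hit for every large $s$.

Take the first $s$-hit and put $n_s=2^{J-b}$, with $n_s=1$ if there is none. Then $n_s\to\infty$. By the strong law for the cycle lengths, the first $n_s/4$ words are completed before time $n_s$ for large $s$. Each Poisson point of the hit that lies in $B_J(z)$ therefore produces a separate observation $Y_l$, $l\le n_s$, within $4r_J\le\rho h_{n_s}$ of $z$. By (6), almost surely for all large $s$,

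$$f_{n_s}(z)\ge\frac{K(\rho)^k\,sM_J(z)}{2n_s\,g_{J-b}(z)}\ge c(z)s.\tag{13}$$

For $k=1$, this completes the proof that $(P_1)$ is necessary for $p_n$. For $k=2$, we have assumed $(P_1)$, so $p_n(x)\to p(x)$ by (iii). Then (13) gives $\limsup t_n(x,y)=\infty$ almost surely, for almost every $(x,y)\in A\cap F^2$.

**(viii)** It remains to show that $t_n$ is not universally consistent when part (a) of $(P_2)$ holds and $(P_1)$ fails. In this case part (a) of $(P_1)$ holds, so we may use the chain built above with $k=1$.

Let $U_1,U_2,\dots$ be its successive positions in $F$ at times $i\ge2$. They are independent with law $\nu_0$, and independent of the words and their Poisson processes. Any two consecutive states either both lie in $F$ or include a point in a cell of the letter $o$. Hence, for almost every $(x,y)\in(A\cap F)^2$,

$$q_n(x,y)\le Q_n+o(1),\qquad Q_n=\frac1n\sum_{i\le n}W(h_n,x,U_i)W(h_n,y,U_{i+1}).$$

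The term $o(1)$ accounts for the pair $(X_1,X_2)$, which contributes $O(1/(n\Gamma_n(x,y)))$.

We have $\mathbb EQ_n\le\|d\nu_0/d\nu\|_\infty^2$. The times $n_s$ associated with $x$ are independent of the $U_i$, so the same bound holds for $\mathbb EQ_{n_s}$. By Fatou's lemma, $\liminf_sQ_{n_s}<\infty$ almost surely. Together with (13), this gives

$$\liminf_nt_n(x,y)=0<t(x,y).\qquad\square$$

**Proof of Theorem 2.** **(i)** Since $\Gamma_n$ is nonincreasing, (4) implies $\sum_{j\le J}M_j(z)=O(M_J(z))$. So $M_J(z)$ is bounded away from zero, the sums diverge, and $M_J(z)\to\infty$. By (6), almost all of $E^k$ is covered by the sets

$$G_C=\Big\{z:\sum_{j\le J}2^j\nu^k(B(z,2r_j))\le CM_J(z)\text{ for all }J\Big\},\qquad C=1,2,\dots$$

We show that each $G_C$ is good. Given $\mu$ and $J$, let $H_j=\{z\in G_C:\mu(B_j(z))\ge M_j(z)\}$. For $j=J,J-1,\dots,0$ in turn, select a maximal family of balls $B_j(z)$, $z\in H_j$, that are disjoint from each other and from those already selected. The selected balls have positive $\mu$-mass, so there are countably many.

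For every $z\in H_j$, the ball $B_j(z)$ meets a selected ball $B_{j'}(z')$ with $j'\ge j$. Thus $z\in B(z',2r_j)$. Summing over the selected pairs $(z',j')$,

$$\sum_{j\le J}2^j\nu^k(H_j)\le\sum_{(z',j')}\ \sum_{j\le j'}2^j\nu^k(B(z',2r_j))\le C\sum_{(z',j')}M_{j'}(z')\le C|\mu|.$$

Letting $J\to\infty$ proves (a).

**(ii)** Let $G$ be good with constant $C$. By Lemma 1 and (6), for almost every $z\in G$ there are $j_0$ and $\kappa$ such that, for $j\ge j_0$,

$$\nu^k(G\cap B_j(z))\ge g_j(z)/2,\qquad\nu^k(B(z,2r_j))\le\kappa g_j(z).$$

Suppose that $T\le M_j(z)<2T$ for $L$ indices $j\ge j_0$, and put $\mu=2\kappa T\delta_z$. For each such $j$ and each $u\in B_j(z)$,

$$\mu(B_j(u))=2\kappa T\ge M_j(u).$$

Therefore $LT/2\le\int_G\tilde N_\mu\,d\nu^k\le2C\kappa T$. So $L\le4C\kappa$, which proves (b). $\square$

**Proof of Corollary 1.** Under $\nu$, the digits $i_1,i_2,\dots$ of a point $x$ are independent with law $(w_i)$. For $r\le1$, let $m(x,r)$ be the first $m$ with $a_{i_1}\cdots a_{i_m}\le r$. Strong separation gives, uniformly in $x$ and $r$,

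$$\gamma_r(x)\asymp w_{i_1}\cdots w_{i_{m(x,r)}}.\tag{14}$$

Since $w_i\ge a_i^D$, it follows that $\gamma_R(x)\le C(R/r)^D\gamma_r(x)$ for $r\le R\le1$. Thus Condition 1(a) holds, and $\Gamma_i\le C^k(n/i)^{k\beta D}\Gamma_n$ for $i\le n$. If $k\beta D<1$, this gives (4) and hence $(P_k)$.

Suppose $k\beta D\ge1$, and put $e_i=\log w_i-(k\beta)^{-1}\log a_i$. At least one $e_i$ is nonpositive. By (14), $\log M_j(z)$ differs by a bounded amount from the sum, over the coordinates $x$ of $z$, of

$$e_{i_1}+\dots+e_{i_{m(x,r_j)}}.$$

If all $e_i\le0$, then $M_j$ is bounded and $(P_k)$ fails.

Otherwise, for every $L$ there is a string of $L$ digits along which all partial sums of the $e_i$ have modulus at most $\max_i|e_i|$. It is obtained by choosing a nonpositive increment when the current sum is positive, and a positive one otherwise.

Consider the event that every coordinate $x$ of $z$ continues with this string after digit $m(x,R)$. Its probability is positive and does not depend on $R$. Along a sufficiently fast decreasing sequence of radii $R$, these events are independent. So almost every $z$ satisfies one of them.

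For such $z$ and $R$, the numbers $M_j(z)$ with $R(\max_ia_i)^L\le r_j\le R$ lie within a constant factor of each other, and the constant does not depend on $L$. The number of these indices tends to infinity with $L$. Hence (5) fails almost everywhere, and so does $(P_k)$. Theorem 1 completes the proof. $\square$

**Proof of Theorem 3.** **(i)** Choose a sequence $\beta_s\in\Lambda$ having every point of $\Lambda$ as a subsequential limit. Put $\epsilon_s=3^{-1/\beta_s}<1/2$ and $\epsilon=\inf_s\epsilon_s>0$.

Code the Cantor set by binary sequences. For $s\ge1$, call the positions $s^3<m\le(s+1)^3$ the $s$th *epoch*, and call the first $s$ of them the $s$th *block*. Under $\nu$, the digits are drawn successively. A digit in block $s$ equals $0$ with probability $\epsilon_s$ if all earlier digits of that block are $0$. In every other case the digit is fair. All conditional probabilities are at least $\epsilon$, so $\nu$ is doubling.

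Put $\lambda=3^{1/\beta}$. A *cube* of depth $m$ is a product of $k$ cylinders of length $m$. For such a cube put $M(Q)=\lambda^m\nu^k(Q)$, and let $Q_m(z)$ be the one containing $z$.

If $j\ge1$ and $3^{-m}\le r_j<3^{-m+1}$, then $\lambda^{m-1}<2^j\le\lambda^m$ and $Q_m(z)\subset B_j(z)\subset Q_{m-1}(z)$. Consequently

$$\epsilon^kM(Q_{m-1}(z))\le M_j(z)\le\lambda M(Q_{m-1}(z)),\tag{15}$$

$$\int\tilde N_\mu\,d\nu^k\le|\mu|+2\lambda\sum_{Q:\ \mu(Q)\ge\epsilon^kM(Q)}M(Q).\tag{16}$$

**(ii)** Suppose that $\lambda\epsilon_s^k\to1$ along a subsequence. This holds for $k=1$ and $\beta\in\Lambda$. It also holds for $k=2$, $\Lambda=\{1/5\}$ and $\beta=1/10$.

Fix $L$. Infinitely many $s\ge L$ satisfy $(\lambda\epsilon_s^k)^L\in[1/2,2]$. Different blocks are independent, so for almost every $z$ one of these blocks begins with $L$ zeros in every coordinate. Over these $L$ depths, $M(Q_m(z))$ varies by a factor of at most $2$. Since $L$ is arbitrary, (15) shows that (5) fails. Thus $(P_k)$ fails.

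**(iii)** In all the remaining cases of the theorem, there is $\delta\in(0,1)$ such that $\lambda2^{-k}\ge1+\delta$ and every $s$ satisfies

$$\lambda\epsilon_s^k\ge1+\delta\qquad\text{or}\qquad k\lambda\epsilon_s\le1-\delta.\tag{17}$$

For (a) this follows from the compactness of $\Lambda$. For (b) we have $\epsilon_s=3^{-5}$, and either $\lambda>3^{10}$ or $4<\lambda\le81$. We prove $(P_k)$ under these inequalities.

Call a cube of depth $m$ *falling* if $m$ lies in a block that satisfies the second alternative of (17) and, in some coordinate, all digits of that block up to $m$ are $0$. Call the other cubes of positive depth *rising*. The construction gives three facts.

1. Passing to a rising child multiplies $M$ by at least $1+\delta$. Passing to any child multiplies it by at least $\epsilon^k$.
2. The sum of $M$ over the falling children of $Q$ is at most $(1-\delta)M(Q)$.
3. Along a branch, the falling cubes of epoch $s$ form an initial segment of that epoch, of length at most $s$.

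If $Q$ is in epoch $s$ and $Q'\subset Q$ is in epoch $s+2$, then

$$M(Q')/M(Q)\ge(1+\delta)^{3s^2}\epsilon^{k(3s+3)}\ge2\tag{18}$$

for all $s\ge s_0$, say. In particular $M(Q_m(z))\to\infty$ uniformly in $z$. By (15), part (a) of $(P_k)$ holds.

Call $Q$ *heavy* if $\mu(Q)\ge M(Q)$. There are finitely many heavy cubes. By (16), after rescaling $\mu$, it suffices to bound the sum of $M$ over them by $C|\mu|$.

The heavy cubes of any one depth contribute at most $|\mu|$, so we may ignore the depths before epoch $s_0$. In each epoch, keep only those heavy falling cubes that are maximal among the heavy falling cubes of that epoch. By facts 2 and 3, the sum over all heavy falling cubes is at most $1/\delta$ times the sum over those kept.

Divide the kept cubes and the heavy rising cubes into four classes, according to whether they are rising or falling and to the parity of their epoch. If $Q'\subsetneq Q$ belong to the same class, then

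$$M(Q')\ge(1+\delta)M(Q).$$

For different epochs this follows from (18). For rising cubes of one epoch it follows from facts 1 and 3. Kept falling cubes of one epoch are never nested.

Assign each cube to a minimal cube of its class contained in it. Summing a geometric series bounds the total for a class by $1+1/\delta$ times the total for its minimal cubes. Those cubes are disjoint and heavy, so their total is at most $|\mu|$. Hence $E^k$ is good and $(P_k)$ holds. Both assertions now follow from Theorem 1. $\square$
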